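# Variational Inclusions and Matchings by a Parity Count on the Cubical Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the variational inclusion and matching theorems of Benedetti and Martellotti. These concern multimaps on a convex subset $K$ of a topological vector space, under transfer FS convexity, a semicontinuity condition, and a coercivity condition involving a finite set and a set with compact closure in $K$. The proof rests on one parity rule for the cells of a cubical grid. It uses no triangulation and quotes no fixed point or KKM-type theorem.

*Keywords:* KKM theorem, variational inclusions, minimax inequalities, cubical Sperner lemma.

*2020 Mathematics Subject Classification:* Primary 47J22; Secondary 49J35, 54H25.

## 1. Introduction

The purpose of this note is to simplify the proof of the main existence results of Benedetti and Martellotti [1, Theorems 3.1 and 3.2]. Given a convex set $K$, a subset $M$ of a space $Y$ and multimaps $F,G:K\times K\multimap Y$ with $F\subseteq G$, they ask for a point $x_o\in K$ solving

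$$F(x_o,y)\subset M\quad\text{for all } y\in K\qquad\text{(inclusion)},$$

or

$$G(x_o,y)\cap M\neq\emptyset\quad\text{for all } y\in K\qquad\text{(matching)}.$$

They solve both problems under the semicontinuity, convexity and coercivity conditions recalled in Section 3. Their proof goes through an intersection theorem, for which they refer to an argument of Tian [14] and to Fan's extension [4] of the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem [7]. The inclusion theorem in turn contains the KKM theorem (Remark 3.3). Quoting that theorem, or Brouwer's, gives a quick proof, but leaves the real difficulty inside the citation. It is this part that we simplify.

Each of the complete proofs known to us needs an auxiliary construction.

- The classical route [7, 13] needs arbitrarily fine triangulations of a simplex and their incidence properties.
- The cubical route of Kuhn [8] and Kulpa [9] cuts each small cube into $n!$ simplices. One must then find the neighbors of each simplex and decide which of them leave the cube; see Müger's concise account [11, Lemma 2.3].
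- Scarf's route, as streamlined in [5, 12], needs a replacement lemma for linear orders and an estimate showing that the resulting sets are small.
- Lebesgue's route, developed by Ivanov [6], keeps the cubes whole, but needs a theory of essential chains or of products of cochains.
- Analytic proofs such as [10] need smooth approximation and a change of variables formula.

Here their place is taken by one rule. Given a coloring of the vertices of a grid, mark the vertices of color $0$. Then *mark a $k$-dimensional cell if its colors are at most $k$ and an odd number of its facets are marked*. Two double counts show that some cell carries every color. The only other tool is the Lebesgue number of an open cover of a cube.

Our contribution is this proof of Lemma 2.1, which we have not found in the literature. The statement of the lemma belongs to the known family of cubical Sperner lemmas [3, 8, 15], and the ingredients are classical. Step 2 of the proof follows Sperner's induction on the dimension, in the cubical form of [8, 9]. Step 1 is the identity $\partial\partial=0$ modulo $2$, which also drives the cubical arguments in [6]. The coloring in Theorem 2.3 is that of [7], and the reduction to finitely many sets is standard [2, 4, 14].

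Section 2 contains the lemma and the intersection theorem. Section 3 deduces the inclusion and matching theorems, and Section 4 the multivalued minimax inequalities of [1].

## 2. KKM-type theorems

Fix integers $n\ge0$ and $N\ge1$. To each point $s=(s_1,\dots,s_n)\in[0,1]^n$ attach the extra coordinate

$$s_0=1-\max\{0,s_1,\dots,s_n\}.$$

A *cell* is a product of $n$ factors, each of which is a point $\{i/N\}$ or an interval $[i/N,(i+1)/N]$ in $[0,1]$, with $i$ an integer. It is a *$k$-cell* if exactly $k$ factors are intervals, and the $0$-cells are the *vertices*. A *facet* of a cell is obtained by collapsing one interval factor to an endpoint. Put $Q_k=[0,1]^k\times\{0\}^{n-k}$. Two facts are immediate from the definitions.

**(I)** For $k\ge2$, a $(k-2)$-cell contained in a $k$-cell $c$ lies in exactly two facets of $c$, since the two intervals can be collapsed in either order.

**(II)** For $1\le k\le n$, a $(k-1)$-cell in $Q_k$ has exactly one point $\{a\}$ among its first $k$ factors. It is a facet of two $k$-cells of $Q_k$ if $0<a<1$, and of one if $a\in\{0,1\}$.

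When the vertices are colored, a cell is said to *carry* the colors of the vertices it contains.

**Lemma 2.1.** *Suppose that each vertex $s$ is given a color $j\in\{0,\dots,n\}$ with $s_j>0$. Then some cell carries all $n+1$ colors.*

**Proof.** Mark the vertices of color $0$. For $k=1,\dots,n$ in turn, mark a $k$-cell if its colors are at most $k$ and it has an odd number of marked facets. Thus, if $k\ge1$ and $Z$ is a set of $k$-cells whose colors are at most $k$, then

$$\#\{\text{marked cells in } Z\}\equiv\sum_{c\in Z}\#\{\text{marked facets of } c\}\pmod 2. \tag{$*$}$$

We prove two claims, each by induction on $k$.

*Step 1. A marked $k$-cell carries all the colors $0,\dots,k$.*

This is clear for $k=0$. For $k\ge1$, a marked $k$-cell $c$ has a marked facet, so it carries $0,\dots,k-1$. Suppose that it does not carry $k$. If $k=1$, both of its endpoints are marked. If $k\ge2$, then $(*)$ applies to the set of facets of $c$, and by (I) the sum counts each marked $(k-2)$-cell in $c$ twice. In both cases $c$ has an even number of marked facets, a contradiction.

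*Step 2. $Q_k$ contains an odd number of marked $k$-cells.*

This holds for $k=0$, because the origin must have color $0$. For $k\ge1$, all colors in $Q_k$ are at most $k$, so $(*)$ applies to the set of its $k$-cells. By (II), the sum has the parity of the number of marked $(k-1)$-cells of $Q_k$ lying in a hyperplane $s_j=0$ or $s_j=1$ with $1\le j\le k$. By Step 1, such a cell carries $0,\dots,k-1$. Color $0$ excludes $s_j=1$, where $s_0=0$, and color $j$ excludes $s_j=0$ for $j<k$. Only $s_k=0$ remains. So these cells are exactly the marked $(k-1)$-cells of $Q_{k-1}$, and their number is odd.

By Step 2 there is a marked $n$-cell, and by Step 1 it carries every color. □

From now on $K$ is a nonempty convex subset of a real topological vector space. **Closures and neighborhoods are taken in $K$.** The following notion is due to Tian [14]; compare the generalized KKM maps of Chang and Zhang [2].

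**Definition 2.2.** Let $I$ be a nonempty set. A multimap $\Gamma:I\multimap K$ is *transfer FS convex* if for any distinct $y_0,\dots,y_n\in I$ there are $x_0,\dots,x_n\in K$, not necessarily distinct, such that

$$\operatorname{co}\{x_j:j\in J\}\subset\bigcup_{j\in J}\Gamma(y_j)\quad\text{for every nonempty } J\subset\{0,\dots,n\}.$$

**Theorem 2.3.** *Let $\Gamma:I\multimap K$ be transfer FS convex. Suppose that $\bigcap_{y\in I_o}\overline{\Gamma(y)}\subset C$ for some finite set $I_o\subset I$ and some compact set $C\subset K$. Then $\bigcap_{y\in I}\overline{\Gamma(y)}\neq\emptyset$.*

**Proof.** Otherwise the open sets $U(y)=K\setminus\overline{\Gamma(y)}$ cover $K$. Finitely many of them cover $C$, and those with $y\in I_o$ cover $K\setminus C$. Hence $K=U(y_0)\cup\dots\cup U(y_n)$ for some distinct $y_0,\dots,y_n$. Take $x_0,\dots,x_n$ as in Definition 2.2 and define

$$\varphi:[0,1]^n\to K,\qquad \varphi(s)=\frac{s_0x_0+\dots+s_nx_n}{s_0+\dots+s_n}.$$

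The denominator is at least $1$, so $\varphi$ is continuous. The open sets $\varphi^{-1}(U(y_j))$ cover the compact cube. By Lebesgue's number lemma, we can choose $N$ so large that every cell lies in one of them.

Since $\varphi(s)\in\operatorname{co}\{x_j:s_j>0\}$, each vertex $s$ can be given a color $j$ with $s_j>0$ and $\varphi(s)\in\Gamma(y_j)$. A cell lying in $\varphi^{-1}(U(y_j))$ does not carry color $j$. So no cell carries every color, contrary to Lemma 2.1. □

If $G(y)$ is closed and contains $\Gamma(y)$ for each $y$, it follows that $\bigcap_{y\in I}G(y)\ne\emptyset$. This gives [1, Theorem 2.6].

The finite set $I_o$ cannot be replaced by a compact one, even if $I\subset K$ and one can always take $x_j=y_j$. That variant is stated as [1, Theorem 2.8]. The next example shows that it needs a further hypothesis, and we do not use it.

**Example 2.4.** In $\ell^2$ let $p_0=0$ and $p_i=e_i/i$ for $i\ge1$. The set $I=\{p_i:i\ge0\}$ is compact. Put $K=\operatorname{co}I$, $\Gamma(p_0)=K$, and $\Gamma(p_i)=\{x\in K:i\langle x,e_i\rangle\ge2^{-i}\}$ for $i\ge1$. These sets are closed in $K$. In a finite convex combination of points $p_i$ with $i\geq1$, some coefficient $t_i$ is at least $2^{-i}$, so Definition 2.2 holds with $x_j=y_j$. But every point of $K$ has finite support. Hence $\bigcap_{y\in I}\Gamma(y)$ is empty, and in particular compact.

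## 3. Variational inclusion and matching type results

In this section $Y$ is any set, $M\subset Y$, and $F,G:K\times K\multimap Y$. The next two statements contain [1, Theorems 3.1 and 3.2], where $y'=y$ in condition (2). Allowing $y'\ne y$ covers [1, Remark 3.4] as well.

**Theorem 3.1.** *Assume that*

1. *$F(x,y)\subseteq G(x,y)$ for all $x,y\in K$;*
2. *whenever $F(x,y)\not\subset M$, there is $y'\in K$ such that $F(z,y')\not\subset M$ for all $z$ in a neighborhood of $x$;*
3. *the multimap $\Gamma:K\multimap K$, $\Gamma(y)=\{x\in K:G(x,y)\subset M\}$, is transfer FS convex;*
4. *there are a set $A\subset K$ with compact closure in $K$ and a finite set $Y_o\subset K$ such that each $x\in K\setminus A$ admits $y\in Y_o$ with $G(z,y)\not\subset M$ for all $z$ in a neighborhood of $x$.*

*Then some $x_o\in K$ satisfies $F(x_o,y)\subset M$ for all $y\in K$.*

**Proof.** Condition (4) says that $\bigcap_{y\in Y_o}\overline{\Gamma(y)}\subset A$. By (3) and Theorem 2.3 with $C=\overline A$, there is a point $x_o\in\bigcap_{y\in K}\overline{\Gamma(y)}$. If $F(x_o,y)\not\subset M$ for some $y$, then by (2) and (1) a neighborhood of $x_o$ misses some $\Gamma(y')$. This is impossible. □

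**Theorem 3.2.** *Assume that*

1. *$F(x,y)\subseteq G(x,y)$ for all $x,y\in K$;*
2. *whenever $G(x,y)\cap M=\emptyset$, there is $y'\in K$ such that $G(z,y')\cap M=\emptyset$ for all $z$ in a neighborhood of $x$;*
3. *the multimap $\Gamma:K\multimap K$, $\Gamma(y)=\{x\in K:F(x,y)\cap M\ne\emptyset\}$, is transfer FS convex;*
4. *there are a set $A\subset K$ with compact closure in $K$ and a finite set $Y_o\subset K$ such that each $x\in K\setminus A$ admits $y\in Y_o$ with $F(z,y)\cap M=\emptyset$ for all $z$ in a neighborhood of $x$.*

*Then some $x_o\in K$ satisfies $G(x_o,y)\cap M\ne\emptyset$ for all $y\in K$.*

**Proof.** As before, (3), (4) and Theorem 2.3 give a point $x_o\in\bigcap_{y\in K}\overline{\Gamma(y)}$. If $G(x_o,y)\cap M=\emptyset$ for some $y$, then by (2) and (1) a neighborhood of $x_o$ misses some $\Gamma(y')$, which is impossible. □

**Remark 3.3.** Theorem 3.1 contains the KKM theorem. Let $K$ be a simplex with vertices $v_j$, and let $C_j\subset K$ be closed sets with $\operatorname{co}\{v_j:j\in J\}\subset\bigcup_{j\in J}C_j$ for all $J$. Put $\Gamma(v_j)=C_j$, and $\Gamma(y)=K$ for every other $y\in K$. Let $F(x,y)=G(x,y)$ be $\{0\}$ if $x\in\Gamma(y)$ and $\{1\}$ otherwise. The hypotheses hold with $M=\{0\}$, $A=K$, $y'=y$ and $x_j=y_j$. The conclusion is $\bigcap_jC_j\neq\emptyset$.

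**Remark 3.4.** In [1] the set $A\subset K$ is called relatively compact. With $x$ ranging over $K\setminus A$, this has to mean relatively compact in $K$, as in condition (4). Indeed, take $K=A=(0,1)$, $M=(-\infty,0]$ and $F(x,y)=G(x,y)=\{x-y\}$. All the other conditions of Theorem 3.1 hold, but a solution would be a least element of $(0,1)$.

## 4. Minimax relations

We finish by taking $M=[\mu,+\infty)$ with $\mu\in\mathbb R$. The following notion comes from [1, Definition 4.5].

**Definition 4.1.** A multimap $H:K\times K\multimap\mathbb R$ with nonempty values is *diagonal multivalued transfer quasi-convex* in the second variable if, for any distinct $y_0,\dots,y_n\in K$, there are $x_0,\dots,x_n\in K$ with the following property. Whenever $J\subset\{0,\dots,n\}$ is nonempty, $x\in\operatorname{co}\{x_j:j\in J\}$ and $t_j\in H(x,y_j)$ for $j\in J$, some $t\in H(x,x)$ satisfies $t\le\max_{j\in J}t_j$.

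**Theorem 4.2.** *Let $F,G:K\times K\multimap\mathbb R$ have nonempty values, and let $M=[\mu,+\infty)$.*

*(a) Assume (1), (2) and (4) of Theorem 3.1. If $G$ satisfies Definition 4.1 and $G(x,x)\subset M$ for all $x\in K$, then some $x_o\in K$ satisfies $F(x_o,y)\subset M$ for all $y\in K$.*

*(b) Assume (1), (2) and (4) of Theorem 3.2. If $F$ satisfies Definition 4.1 and $F(x,x)\subset M$ for all $x\in K$, then some $x_o\in K$ satisfies $G(x_o,y)\cap M\neq\emptyset$ for all $y\in K$.*

**Proof.** Let $H=G$ in case (a) and $H=F$ in case (b). Given distinct $y_0,\dots,y_n$, take $x_0,\dots,x_n$ from Definition 4.1, and let $x\in\operatorname{co}\{x_j:j\in J\}$. If every $H(x,y_j)$ with $j\in J$ contained a number below $\mu$, so would $H(x,x)$. Hence the nonempty set $H(x,y_j)$ lies in $M$ for some $j\in J$. This gives condition (3) of Theorem 3.1 in case (a), and of Theorem 3.2 in case (b). □

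Parts (a) and (b) give [1, Theorems 5.1 and 5.4]. Replacing $F,G,\mu$ by $-F,-G,-\mu$ gives the quasi-concave versions [1, Theorems 5.3 and 5.5].

## References

[1] I. Benedetti, A. Martellotti: *Multivalued minimax relations with applications*, Minimax Theory Appl. 1(2) (2016) 307–332.

[2] S.-S. Chang, Y. Zhang: *Generalized KKM theorem and variational inequalities*, J. Math. Anal. Appl. 159 (1991) 208–223.

[3] K. Fan: *Combinatorial properties of certain simplicial and cubical vertex maps*, Arch. Math. 11 (1960) 368–377.

[4] K. Fan: *A generalization of Tychonoff's fixed point theorem*, Math. Ann. 142 (1961) 305–310.

[5] N. V. Ivanov: *Beyond Sperner's lemma*, arXiv:1902.00827 (2019).

[6] N. V. Ivanov: *Cubes and cubical chains and cochains in combinatorial topology*, arXiv:2012.13104 (2020).

[7] B. Knaster, C. Kuratowski, S. Mazurkiewicz: *Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe*, Fund. Math. 14 (1929) 132–137.

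[8] H. W. Kuhn: *Some combinatorial lemmas in topology*, IBM J. Res. Develop. 4 (1960) 518–524.

[9] W. Kulpa: *The Poincaré–Miranda theorem*, Amer. Math. Monthly 104 (1997) 545–550.

[10] P. D. Lax: *Change of variables in multiple integrals*, Amer. Math. Monthly 106 (1999) 497–501.

[11] M. Müger: *A remark on the invariance of dimension*, arXiv:1310.8090 (2013).

[12] H. Petri, M. Voorneveld: *No bullying! A playful proof of Brouwer's fixed-point theorem*, arXiv:1807.10906 (2018).

[13] E. Sperner: *Neuer Beweis für die Invarianz der Dimensionszahl und des Gebietes*, Abh. Math. Sem. Univ. Hamburg 6 (1928) 265–272.

[14] G. Tian: *Necessary and sufficient conditions for maximization of a class of preference relations*, Rev. Econom. Stud. 60 (1993) 949–958.

[15] L. A. Wolsey: *Cubical Sperner lemmas as applications of generalized complementary pivoting*, J. Combin. Theory Ser. A 23 (1977) 78–87.
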